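# On the number of variables in semi-definite formulations of eigenvalue sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual semi-definite formulation of the sum of the $k$ largest eigenvalues of an $n$ by $n$ symmetric matrix has order $2n+1$ and about $n^2/2$ auxiliary variables. We study exact formulations, valid for all symmetric matrices, that have only $p$ auxiliary variables. If $0<\theta<1$ is fixed, $p<\theta^2k(n-k)/4$ and $\min\{k,n-k\}\to\infty$, their order is at least $\binom nk^{1-\theta-o(1)}$. When $k/n$ is bounded away from 0 and 1, and $p\le n(n+1)/2$, the least possible order is

$$\binom nk\,e^{-\Theta(p/n)}$$

up to a factor polynomial in $n$. For such $k$, a formulation of subexponential order can therefore save at most a constant factor in the number of variables. The lower bounds come from a theorem on eigenvalue multiplicities in subspaces of symmetric matrices.

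## 1 Introduction

Consider the function $f_k(X)=\lambda_1(X)+\dots+\lambda_k(X)$ on the $n$ by $n$ symmetric matrices, where $1\le k\le n-1$. The inequality $f_k(X)\le t$ holds if and only if there are $z$ and $V$ with

$$V\succeq0,\qquad zI+V-X\succeq0,\qquad t-kz-I\circ V\ge0. \tag{1.1}$$

It is also equivalent to

$$tI-X^{[k]}\succeq0, \tag{1.2}$$

where $X^{[k]}$ is the $k$th additive compound of $X$, whose eigenvalues are the $\binom nk$ sums of $k$ eigenvalues of $X$. For (1.1) see [OW93], [Ali95], [BN01], and for (1.2) see [SSS11]. Pataki [Pat94], [Pat98] determined the optimal solutions of (1.1). By comparing its number of variables with the dimensions of its faces, he explained why optimal eigenvalues coalesce.

Formulation (1.1) is small, but it adds about $n^2/2$ variables to any problem in which it is used. Formulation (1.2) adds none, but can be exponentially large. We ask what lies between them.

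A *$(p,N)$-formulation* of a convex function $f$ on $\mathcal S^n$ is an affine map $F:\mathcal S^n\times\mathbb R\times\mathbb R^p\to\mathcal S^N$ such that

$$f(X)\le t\iff F(X,t,y)\succeq0\ \text{ for some }y\in\mathbb R^p. \tag{1.3}$$

We call $N$ its *order*. Several matrix inequalities count as one block-diagonal inequality. Linear equations may be added at no cost, since they can be solved for some of the $y_i$. Note that (1.3) must hold for all $X$: we do not consider formulations tailored to one affine family of matrices.

For $p=0$ the order $\binom nk$ is optimal, because $\det F$ must vanish on a hypersurface of that degree. Arguments of this kind are used in [SPW15] and [SS20]. Degree bounds also exist for formulations with auxiliary variables [GPT13], [FS18]. However, the degree alone cannot give a superpolynomial bound once $p>n$. The sum of the $k$ largest components of a *vector* has the same degree, and the diagonal version of (1.1) represents it with $n+1$ variables. We know of no earlier superpolynomial bound for $f_k$ with $p>n$.

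In the vector case variables can in fact be saved cheaply. Split the components into $g$ groups, and bound $\sum_i\max\{x_i-z,0\}$ over each group by one variable, with one inequality for each subset of the group. This takes $g+1$ variables and about $g2^{n/g}$ inequalities, so $O(n/\log n)$ variables suffice for polynomial size. For $k$ near $n/2$ we show that the matrix case admits no such saving.

Section 2 contains a result on subspaces of symmetric matrices, proved by finding an element with a multiple eigenvalue. In Section 3 we attach a subspace of dimension at most $p+1$ to every formulation. In Section 4 we combine the two. Our basic bound is

$$N\ge\binom{n-2a-2b}{k-2a}\qquad\text{whenever }\ p<ab,\quad 2a\le k,\quad 2b\le n-k,$$

for positive integers $a,b$. We then prove a sharper bound for small $p$, and treat absolute value sums and the nuclear norm. In Appendix A we construct formulations that interpolate between (1.1) and (1.2). When $k/n$ is bounded away from 0 and 1, they match the sharper bound up to polynomial factors and the constant multiplying $p/n$ in the exponent.

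**Notation**

$\mathcal S^n$ is the space of real symmetric $n$ by $n$ matrices, $d_n=n(n+1)/2$ is its dimension, and $A\circ B=\operatorname{tr}AB$. The orthogonal projector onto a subspace $P$ is $\Pi_P$. By Ky Fan's theorem, $f_k(X)$ is the maximum of $\Pi_P\circ X$ over the $k$-dimensional subspaces $P$.

For a subspace $E$, $M|_E$ denotes the restriction of the bilinear form $M$ to $E$. We say that $M$ is *scalar on $E$* if $M|_E$ is a multiple of $I|_E$. For a space $\mathcal L$ of matrices, $\mathcal L|_E=\{M|_E:M\in\mathcal L\}$.

## 2 Results on subspaces of symmetric matrices

In this section $\mathcal L$ is a subspace of $\mathcal S^m$ with $I\in\mathcal L$ and $\dim\mathcal L\le p+1$, and $a,b$ are positive integers with $a+b\le m$. A *pair* $(U,W)$ consists of two orthogonal subspaces of $\mathbb R^m$, of dimensions $a$ and $b$. The same letters denote matrices whose columns are orthonormal bases of these subspaces. Let

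$$K(U,W)=\{M\in\mathcal L:U^TMW=0\}.$$

**Theorem 2.1** *If $p<ab$, there are a pair $(U,W)$ and a nonzero subspace $E\subseteq\mathbb R^m$ such that*

1. *every element of $K(U,W)$ is scalar on $E$;*
2. $\dim(E\cap U^\perp\cap W^\perp)\ge m-2a-2b+2$;
3. *if $a=b$, then $m-\dim E\le\frac3a(\dim\mathcal L-\dim\mathcal L|_E)$.*

The subspace $E$ will be an eigenspace of an element of $\mathcal L$. We prepare the proof with two lemmas, the first of which is standard perturbation theory.

**Lemma 2.2** *Let $M(\tau)$ be a smooth curve in $\mathcal S^m$. Suppose that for small $\tau$ it has no more distinct eigenvalues than $M(0)$. Then $M'(0)$ is scalar on every eigenspace of $M(0)$.*

**Proof** By the assumption, no eigenvalue of $M(0)$ splits. Thus each one continues to a smooth eigenvalue $\lambda(\tau)$ with a smooth spectral projector $\Pi(\tau)$. Differentiate $(M(\tau)-\lambda(\tau)I)\Pi(\tau)=0$ at 0 and multiply on the left by $\Pi(0)$. This gives $\Pi(0)(M'(0)-\lambda'(0)I)\Pi(0)=0$. □

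**Lemma 2.3** *Let $(U,W)$ be a pair, and let $M\in\mathcal S^m$ satisfy $U^TMW=0$. Let $E_\mu$ be the eigenspaces of $M$, and put*

$$a_\mu=\dim(U\cap E_\mu),\qquad b_\mu=\dim(W\cap E_\mu).$$

*Then the linear map $D(Z)=U^T(MZ-ZM)W$, defined on skew-symmetric matrices $Z$, has rank at least $ab-\sum_\mu a_\mu b_\mu$.*

**Proof** Let the $a$ by $b$ matrix $Y$ be orthogonal to the image of $D$. Put $T=UYW^T$ and $C=T+T^T$. Then $\operatorname{tr}((CM-MC)Z)=0$ for all skew-symmetric $Z$. Since $CM-MC$ is skew-symmetric, $C$ commutes with $M$.

Hence $M$ preserves the range of $C$. This range is the sum of $\operatorname{range}T\subseteq U$ and $\operatorname{range}T^T\subseteq W$. Since $U^TMW=0$, the matrix $M$ preserves each summand. In particular $\operatorname{range}T^T\subseteq\bigoplus_\mu(W\cap E_\mu)$, so $T$ vanishes on the orthogonal complement of this sum.

For $x\in W\cap E_\mu$ we have $Tx=Cx\in U\cap E_\mu$. Thus $T$ is determined by linear maps $W\cap E_\mu\to U\cap E_\mu$, and the possible $Y$ form a space of dimension at most $\sum_\mu a_\mu b_\mu$. □

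**Proof of Theorem 2.1** Call a pair *regular* if $\dim K(U,W)$ is as small as possible. The regular pairs form an open set. Among all matrices that belong to $K(U,W)$ for some regular pair, choose $M$ with the largest number of distinct eigenvalues. Then, among the regular pairs with $U^TMW=0$, choose one that minimizes $\sum_\mu(a_\mu+b_\mu)$.

For now let $E$ be any eigenspace of $M$. If $M_1\in K(U,W)$, Lemma 2.2 applies to $M+\tau M_1$. This proves 1.

Let $Z$ be skew-symmetric. For small $\tau$ the spaces $K(e^{\tau Z}U,e^{\tau Z}W)$ have constant dimension, so the orthogonal projection $M(\tau)$ of $M$ onto them is smooth. By the choice of $M$ and Lemma 2.2, $M'(0)$ is scalar on $E$. Differentiating $U^Te^{-\tau Z}M(\tau)e^{\tau Z}W=0$ gives

$$D(Z)=-U^TM'(0)W.$$

Subtracting a multiple of $I$ from $M'(0)$ does not change the right hand side. So every value of $D$ has the form $U^TM_1W$ with $M_1\in\mathcal L$ and $M_1|_E=0$. By Lemma 2.3,

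$$ab-\sum_\mu a_\mu b_\mu\ \le\ \dim\mathcal L-\dim\mathcal L|_E\ \le\ p. \tag{2.1}$$

Since $p<ab$, some eigenvalue $\mu$ has $a_\mu b_\mu>0$. Among these eigenvalues let $\lambda$ maximize $a_\mu+b_\mu$, and take $E=E_\lambda$.

Put $L=(W+MW)^\perp$. Then $U\subseteq L$. Since $W+MW=W+(M-\lambda I)W$, we have $\dim L\ge m-2b+b_\lambda$. Let $c_\mu$ be the codimension of $E_\mu\cap L$ in $L$. Every $a$-dimensional subspace $\tilde U\subseteq L$ satisfies

$$\dim(\tilde U\cap E_\mu)\ge\max\{0,a-c_\mu\},$$

and on a dense set of such subspaces equality holds for all $\mu$. If $\tilde U$ is close to $U$, then $(\tilde U,W)$ is a regular pair with $\tilde U^TMW=0$. Our minimal choice therefore forces $a_\mu=\max\{0,a-c_\mu\}$ for all $\mu$. Since $a_\lambda\ge1$, we get $c_\lambda=a-a_\lambda$, and so

$$\dim(E\cap L)\ge m-2b+b_\lambda-a+a_\lambda. \tag{2.2}$$

Now $L\subseteq W^\perp$, and intersecting with $U^\perp$ lowers the dimension by at most $a$. As $a_\lambda,b_\lambda\ge1$, this proves 2.

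Finally let $a=b$, and put $\sigma=a_\lambda+b_\lambda$. The subspaces $E\cap L$ and $E\cap W$ are orthogonal, so (2.2) gives

$$m-\dim E\le(a-a_\lambda)+2(a-b_\lambda).$$

The same argument applies with $U$ and $W$ exchanged. Averaging the two bounds gives $m-\dim E\le\frac32(2a-\sigma)$. By the choice of $\lambda$,

$$\sum_\mu a_\mu b_\mu\le\sum_{\mu:\,a_\mu b_\mu>0}\frac{(a_\mu+b_\mu)^2}4\le\frac{\sigma a}2 .$$

So (2.1) yields $\dim\mathcal L-\dim\mathcal L|_E\ge\frac a2(2a-\sigma)$, which proves 3. □

**Corollary 2.4** *Let $p<a^2$ and $m\ge5a$. There is a subspace $E$ of codimension at most $3p/a$, with an orthonormal basis, that has the following property. If an element of $\mathcal L|_E$ has a zero $a$ by $a$ submatrix whose row and column index sets are disjoint, then it is a multiple of the identity.*

**Proof** Apply Theorem 2.1 with $b=a$. If the resulting subspace is proper, restrict $\mathcal L$ to it and repeat. The dimension of $\mathcal L$ can drop by at most $p$ in total. By 3, the total codimension stays at most $3p/a<3a$, so the theorem remains applicable. When the process stops, we have a subspace $E$ which, by 1, contains a pair whose space $K$, formed in $\mathcal L|_E$, is $\mathbb RI$.

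Fix two disjoint index sets of size $a$. The required property for these sets is a maximal rank condition on the basis, and we have shown that some basis satisfies it. Changing the sign of a basis vector does not affect the condition. It therefore holds on a dense open subset of the connected analytic manifold $SO(E)$. Intersect these subsets over all choices of the index sets. □

## 3 Dual solutions of a formulation

Say that a convex function $f:\mathcal S^n\to\mathbb R$ is *of type $k$* if $f\ge f_k$ and, for all $v$ in some open ball around the origin,

$$f(vv^T)=\|v\|^2,\qquad f(-vv^T)=0. \tag{3.1}$$

Clearly $f_k$ is of type $k$. Throughout this section $n\ge3$, $1\le k\le n-1$, and $f$ is a function of type $k$ with a $(p,N)$-formulation.

**Theorem 3.1** *There are a vector space $\mathcal H$ of dimension at most $N$, a subspace $\mathcal L\subseteq\mathcal S^{n-2}$ of dimension at most $p+1$, and a symmetric bilinear map $M:\mathcal H\times\mathcal H\to\mathcal L$ with the following property. To every $(k-1)$-dimensional subspace $P\subseteq\mathbb R^{n-2}$ one can assign a finite family $\Xi(P)$ in $\mathcal H$ so that*

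1. $\sum_{\xi\in\Xi(P)}M(\xi,\xi)=I$;
2. *if $\xi\in\Xi(P)$ and $\zeta\in\Xi(Q)$, then $M(\xi,\zeta)|_{P\cap Q^\perp}=0$;*
3. *for the same $\xi,\zeta$, we have $u^TM(\xi,\zeta)w=0$ whenever $u\in P\cap Q$ and $w\in P^\perp\cap Q^\perp$.*

The first step is facial reduction [BW81] followed by duality, as in the factorization theorem of [GPT13].

**Lemma 3.2** *Without increasing $p$ or $N$, we may assume that for every $k$-dimensional subspace $P\subseteq\mathbb R^n$ there is $A_P\succeq0$ with*

$$A_P\circ F(X,t,y)=t-\Pi_P\circ X\qquad\text{for all }X,t,y. \tag{3.2}$$

**Proof** Let $R$ be the range of $F$ at a feasible point where its rank is largest. By convexity, $R$ contains the range of $F$ at every feasible point. The points with $\operatorname{range}F\subseteq R$ form an affine subspace. Its projection to the $(X,t)$-space contains the epigraph of $f$, so it is the whole space. We may thus parametrize this affine subspace by $X$, $t$ and at most $p$ further variables, and replace $F$ by $F|_R$.

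The new formulation is strictly feasible. The minimum of $t-\Pi_P\circ X$ over its feasible set is 0, since $f\ge f_k$ and $f(0)=0$. By strong duality, the dual program has an optimal solution $A_P$ with value 0. This is (3.2). □

Next we make the auxiliary variables at the points (3.1) depend linearly on $vv^T$. The idea of differentiating semi-algebraic certificates at a general point comes from [Sch18] and [Faw21]. We use two standard facts [vdD98, Chapters 6 and 7]. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic map on an open set is $C^2$ on a dense open subset.

**Lemma 3.3** *There are a subspace $\mathcal H\subseteq\mathbb R^N$ and linear maps $B_0,B_1$ from $\mathcal S^{n-2}$ to the symmetric operators on $\mathcal H$ such that*

1. *$B_0(xx^T)\succeq0$ and $B_1(xx^T)\succeq0$ for all $x$;*
2. *the linear map $B_0+B_1$ has rank at most $p+1$;*
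3. *for every $(k-1)$-dimensional $P\subseteq\mathbb R^{n-2}$ there is $A\succeq0$ on $\mathcal H$ such that, for all $Y$,*
$$A\circ B_0(Y)=\Pi_P\circ Y,\qquad A\circ B_1(Y)=(I-\Pi_P)\circ Y.$$

**Proof** By (3.1) there are semi-algebraic maps $y_0,y_1$ on a ball such that

$$C_0(v)=F(-vv^T,0,y_0(v))\succeq0,\qquad C_1(v)=F(vv^T,\|v\|^2,y_1(v))\succeq0.$$

Choose nonzero orthogonal vectors $v_0,v_1$ such that $y_i$ is $C^2$ near $v_i$. This is possible because the two projections from the manifold of orthogonal pairs of nonzero vectors are open maps. Let

$$\mathcal H=\ker C_0(v_0)\cap\ker C_1(v_1),$$

and identify $\{v_0,v_1\}^\perp$ with $\mathbb R^{n-2}$.

Let $F'$ be the linear part of $F$. Let $\eta_i:\mathcal S^{n-2}\to\mathbb R^p$ be the linear map for which $\eta_i(xx^T)$ is half the second derivative of $y_i$ at $v_i$ in the direction $x$. Define

$$B_0(Y)=F'(-Y,0,\eta_0(Y))|_{\mathcal H},\qquad B_1(Y)=F'(Y,\operatorname{tr}Y,\eta_1(Y))|_{\mathcal H}.$$

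For $\xi\in\mathcal H$, the function $\tau\mapsto\xi^TC_i(v_i+\tau x)\xi$ is nonnegative and vanishes at 0. Its second derivative there is $2\xi^TB_i(xx^T)\xi$. This proves 1.

In $B_0(Y)+B_1(Y)$ the matrix arguments cancel. Only the $p+1$ coefficient matrices of $t$ and $y$ remain, which proves 2.

For 3, take $A=A_{P+\mathbb Rv_1}$ from Lemma 3.2. By (3.2), $A\circ C_0(v_0)=A\circ C_1(v_1)=0$. So the range of $A$ lies in $\mathcal H$, and the two identities follow from the linear part of (3.2). □

**Proof of Theorem 3.1** Define $M(\xi,\zeta)$ by

$$M(\xi,\zeta)\circ Y=\xi^T(B_0(Y)+B_1(Y))\zeta\qquad(Y\in\mathcal S^{n-2}).$$

Its values lie in the range $\mathcal L$ of the adjoint of $B_0+B_1$, and $\dim\mathcal L\le p+1$. Given $P$, write the operator $A$ of Lemma 3.3 as $\sum_{\xi\in\Xi(P)}\xi\xi^T$. Adding the two identities in that lemma gives 1.

The same identities, together with positive semi-definiteness, show that for $\xi\in\Xi(P)$

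$$B_0(xx^T)\xi=0\quad(x\in P^\perp),\qquad B_1(xx^T)\xi=0\quad(x\in P). \tag{3.3}$$

If $x\in P\cap Q^\perp$, then $B_1(xx^T)\xi=0$ and $B_0(xx^T)\zeta=0$. Hence $x^TM(\xi,\zeta)x=0$, and 2 follows by polarization.

Let $u,w$ be as in 3. The restriction of $B_0((w+\tau u)(w+\tau u)^T)$ to the span of $\xi$ and $\zeta$ is positive semi-definite for all $\tau$. By (3.3) it is zero at $\tau=0$, so its derivative there is also zero. Thus $\xi^TB_0(uw^T+wu^T)\zeta=0$. The curve $u+\tau w$ gives the same equation for $B_1$, and 3 follows. □

By 1, $I\in\mathcal L$, so Section 2 applies to $\mathcal L$. The link with the order $N$ is the following.

**Corollary 3.4** *Let $H\subseteq\mathbb R^{n-2}$ be a nonzero subspace, and let $P_1,\dots,P_\nu$ be subspaces of dimension $k-1$. Suppose that $M(\xi,\zeta)|_H=0$ whenever $\xi\in\Xi(P_i)$, $\zeta\in\Xi(P_j)$ and $i\ne j$. Then $N\ge\nu$.*

**Proof** Let $g(\xi,\zeta)=\Pi_H\circ M(\xi,\zeta)$. By part 1 of Theorem 3.1, each $\Xi(P_i)$ contains a vector $\xi_i$ with $g(\xi_i,\xi_i)\ne0$. The matrix $(g(\xi_i,\xi_j))$ is diagonal and nonsingular, so the $\xi_i$ are linearly independent. □

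## 4 The order of formulations with few variables

We keep the notation of Theorem 3.1. Our first bound uses only subspaces $P$ with $U\subseteq P\subseteq W^\perp$, for a fixed pair $(U,W)$. Their projectors lie in a face of $\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y=k-1\}$. Passing to this face imposes $ab$ linear conditions on the matrices $M(\xi,\zeta)$, which outweigh the $p$ auxiliary variables.

**Theorem 4.1** *Let a function of type $k$ on $\mathcal S^n$ have a $(p,N)$-formulation. If $a,b$ are positive integers with $p<ab$, $2a\le k$ and $2b\le n-k$, then*

$$N\ge\binom{n-2a-2b}{k-2a}.$$

**Proof** Put $h=n-2a-2b$. We may assume $h\ge1$. Apply Theorem 2.1 to $\mathcal L$ with $m=n-2$. We obtain a pair $(U,W)$ and an $h$-dimensional subspace $H$, orthogonal to $U$ and $W$, on which every element of $K(U,W)$ is scalar.

The orthogonal complement of $U+W+H$ has dimension $a+b-2$. Choose in it a subspace $U'$ of dimension $a-1$. Let $e_1,\dots,e_h$ be an orthonormal basis of $H$. For $S\subseteq\{1,\dots,h\}$ with $|S|=k-2a$, put

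$$P_S=U+U'+\operatorname{lin}\{e_i:i\in S\}.$$

This subspace has dimension $k-1$.

Let $S\ne T$, $\xi\in\Xi(P_S)$ and $\zeta\in\Xi(P_T)$. By part 3 of Theorem 3.1, $M(\xi,\zeta)\in K(U,W)$, so it is scalar on $H$. By part 2, $e_i^TM(\xi,\zeta)e_i=0$ for $i\in S\setminus T$. Hence $M(\xi,\zeta)|_H=0$, and Corollary 3.4 applies. □

**Corollary 4.2** *Fix $0<\theta<1$, and let $\kappa=\min\{k,n-k\}\to\infty$. Every $(p,N)$-formulation of a function of type $k$ with $p<\theta^2k(n-k)/4$ satisfies*

$$N\ge\binom nk^{1-\theta-o(1)}.$$

*In particular, if $N$ is bounded by a polynomial in $n$, then $p\ge(\frac14-o(1))k(n-k)$.*

**Proof** Take $a=\lceil\theta k/2\rceil$ and $b=\lceil\theta(n-k)/2\rceil$. For large $\kappa$, Theorem 4.1 gives $N\ge\binom{k'+l'}{k'}$, where

$$k'=k-2a\ge(1-\theta-2/\kappa)k,\qquad l'=n-k-2b\ge(1-\theta-2/\kappa)(n-k).$$

By Stirling's formula, $\ln\binom{x+y}x=\phi(x,y)-O(1+\ln\min\{x,y\})$, where

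$$\phi(x,y)=x\ln\frac{x+y}x+y\ln\frac{x+y}y.$$

The function $\phi$ is increasing in both arguments and homogeneous of degree one, and $\phi(k,n-k)\ge\kappa\ln2$. This proves the first claim. The second follows because $\ln\binom nk/\ln n\to\infty$. □

For $k=n/2$, Theorem 4.1 loses a factor $2^{O(\sqrt p)}$ against $\binom nk$. We can reduce the loss to $2^{O(p/n)}$ by letting the pair $(U,W)$ depend on $S$ and $T$.

**Theorem 4.3** *Let a function of type $k$ on $\mathcal S^n$ have a $(p,N)$-formulation. If $a$ is a positive integer with $p<a^2$ and $5a\le\min\{k,n-k\}$, then*

$$N\ge2^{-3p/a}\binom{n-2}{k-1}.$$

**Proof** Apply Corollary 2.4 to $\mathcal L$ with $m=n-2$. Let $E$ be the resulting subspace, $(e_i)$ its basis, and $s\le3p/a<3a$ its codimension.

Start with the two numbers $k-1$ and $n-k-1$. Subtract one from the larger, breaking ties arbitrarily, and do this $s$ times. Call the results $k'$ and $l'$, so that $k'+l'=\dim E$. Each step retains at least half of the corresponding binomial coefficient, and the minimum of the two numbers cannot drop in two consecutive steps. Therefore

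$$\binom{k'+l'}{k'}\ge2^{-s}\binom{n-2}{k-1},\qquad\min\{k',l'\}\ge5a-1-\lceil s/2\rceil\ge3a-1.$$

Fix a subspace $U'\subseteq E^\perp$ of dimension $k-1-k'$. For each index set $S$ of size $k'$, put $P_S=U'+\operatorname{lin}\{e_i:i\in S\}$.

Let $S\ne T$, $\xi\in\Xi(P_S)$ and $\zeta\in\Xi(P_T)$, and consider the matrix of $M(\xi,\zeta)|_E$. By part 2 of Theorem 3.1, its principal submatrix on $S\setminus T$ is zero. There are two cases.

- If $|S\setminus T|\ge2a$, this submatrix contains a zero $a$ by $a$ submatrix with disjoint row and column sets.
- If $|S\setminus T|\le2a-1$, then $S\cap T$ and the complement of $S\cup T$ each have at least $a$ elements. Part 3 of Theorem 3.1 then supplies such a submatrix.

In both cases $M(\xi,\zeta)|_E$ is a multiple of the identity. It has a zero diagonal entry, so it is zero. Corollary 3.4 gives $N\ge\binom{k'+l'}{k'}$. □

Let $N_{n,k}(p)$ denote the least order of a formulation of $f_k$ with at most $p$ auxiliary variables.

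**Corollary 4.4** *Let $0<\alpha\le\frac12$, $n\ge5/\alpha$, $\alpha n\le k\le(1-\alpha)n$ and $0\le p\le d_n$. Then*

$$\frac1n\binom nk\,2^{-100p/(\alpha^2n)}\ \le\ N_{n,k}(p)\ \le\ 4(n+1)^3\binom nk\,e^{-\alpha p/n}.$$

**Proof** Let $a=\lfloor\min\{k,n-k\}/5\rfloor$, so that $a\ge\alpha n/10$. If $p<a^2$, the lower bound follows from Theorem 4.3 and $\binom{n-2}{k-1}\ge\frac1n\binom nk$. If $p\ge a^2$, the claimed lower bound is at most 1.

For $p=0$ the upper bound follows from (1.2). For $p\ge1$, use Theorem A.1 with $s=\lfloor(p-1)/n\rfloor\ge p/n-1$. That formulation has at most $1+sn\le p$ auxiliary variables.

To estimate its order, put $\beta=k/n$. The binomial distribution gives

$$\binom{n-s}j\beta^j(1-\beta)^{n-s-j}\le1\le(n+1)\binom nk\beta^k(1-\beta)^{n-k}.$$

Hence, for $k-s\le j\le k$,

$$\binom{n-s}j\le(n+1)\binom nk\beta^{k-j}(1-\beta)^{s-k+j}\le(n+1)\binom nk(1-\alpha)^s.$$

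Finally, $(2s+1)(s+1)\le2(n+1)^2$ and $(1-\alpha)^s\le2e^{-\alpha p/n}$. □

**Remark 4.5** The lower bounds also cover the absolute value sums mentioned in [Pat94, Remark 4.5]. Let $g_k(X)$ be the sum of the $k$ largest absolute values of the eigenvalues of $X$. For $k\le n-1$, the function $g_k(I+X)-k$ is of type $k$. The function $\frac12(g_n(X)+\operatorname{tr}X)$ is of type $k$ for every $1\le k\le n-1$. These affine substitutions change neither $p$ nor $N$.

Now consider the nuclear norm of $n$ by $n'$ matrices, where $n\le n'$. It restricts to $g_n$ on a symmetric $n$ by $n$ block. So for fixed $\epsilon>0$, any formulation of it with $p\le(\frac1{16}-\epsilon)n^2$ has order $2^{\Omega(n)}$. On the other hand, the standard inequality

$$\begin{bmatrix}I_{n'}\otimes V&\operatorname{vec}X\\(\operatorname{vec}X)^T&2t-\operatorname{tr}V\end{bmatrix}\succeq0$$

is a formulation of order $nn'+1$ with $d_n$ auxiliary variables.

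**Remark 4.6** Two gaps remain. For $k=\lfloor n/2\rfloor$, the number of variables needed for polynomial order lies between $(\frac1{16}-o(1))n^2$ and $(\frac12+o(1))n^2$, and we have not determined the constant. For $k\to\infty$ with $k=o(n)$, we have not decided whether $O(kn)$ variables suffice.

## A Appendix: eliminating a principal block of $V$

Here we remove from (1.1) the leading $n-s$ by $n-s$ block of $V$. Binomial coefficients with lower index out of range are zero.

**Theorem A.1** *For $0\le s\le n$, the function $f_k$ has a $(p,N)$-formulation with*

$$p=1+d_n-d_{n-s}\le1+sn,\qquad N=(2s+1)\sum_{j=k-s}^k\binom{n-s}j.$$

We use two classical identities in the exterior algebra $\Lambda(\mathbb R^n)$, familiar from the theory of fermion density matrices [Col63]. Give this algebra the inner product in which the monomials $e_J$ are orthonormal. Let $c_i^*\psi=e_i\wedge\psi$, and let $c_i$ be the adjoint map. The relation $c_ic_j^*+c_j^*c_i=\delta_{ij}I$ gives

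$$\langle c_i\psi,c_j\psi\rangle+\langle c_i^*\psi,c_j^*\psi\rangle=\delta_{ij}\|\psi\|^2. \tag{A.1}$$

If $\omega$ is the exterior product of an orthonormal basis of a subspace $P$, then

$$\langle c_i\omega,c_j\omega\rangle=(\Pi_P)_{ij},\qquad\langle c_i^*\omega,c_j^*\omega\rangle=(I-\Pi_P)_{ij}. \tag{A.2}$$

**Proof of Theorem A.1** Put $h=n-s$ and $\mathcal D=\bigoplus_{j=k-s}^k\Lambda^j(\mathbb R^h)$. Write a vector of $\mathcal D^{2s+1}$ as

$$(\psi,\ \xi_{h+1},\dots,\xi_n,\ \zeta_{h+1},\dots,\zeta_n).$$

For $i\le h$ set $\xi_i=c_i\psi$ and $\zeta_i=c_i^*\psi$, which lie in $\Lambda(\mathbb R^h)$. Define a quadratic form on $\mathcal D^{2s+1}$ by

$$q=\sum_{i,j=1}^n(zI+V-X)_{ij}\langle\xi_i,\xi_j\rangle+\sum_{i,j=1}^nV_{ij}\langle\zeta_i,\zeta_j\rangle+(t-kz-I\circ V)\|\psi\|^2.$$

It depends linearly on $(X,t,z,V)$. By (A.1), the entries $V_{ij}$ with $i,j\le h$ cancel. Thus $q\succeq0$ is a matrix inequality with the stated order and number of auxiliary variables.

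If $f_k(X)\le t$, choose $z,V$ satisfying (1.1). Each of the three terms of $q$ is then nonnegative.

Conversely, suppose $q\succeq0$, and fill in the missing block of $V$ arbitrarily. Let $P$ be a $k$-dimensional subspace, and let $\omega$ be as in (A.2). Every $\varphi\in\Lambda(\mathbb R^n)$ has an orthogonal expansion

$$\varphi=\sum_{J\subseteq\{h+1,\dots,n\}}\varphi_J\wedge e_J,\qquad\varphi_J\in\Lambda(\mathbb R^h).$$

For each $J$, evaluate $q$ at

$$\psi=\omega_J,\qquad\xi_i=(c_i\omega)_J,\qquad\zeta_i=(c_i^*\omega)_J\qquad(i>h).$$

Each of these vectors is zero or of the form $\pm\omega_{J'}$, so it lies in $\mathcal D$. For $i\le h$, the maps $c_i$ and $c_i^*$ commute with $\varphi\mapsto\varphi_J$. Hence the displayed formulas for $\xi_i$ and $\zeta_i$ hold for all $i$. Summing over $J$ and using (A.2), we obtain

$$0\le(zI+V-X)\circ\Pi_P+V\circ(I-\Pi_P)+t-kz-I\circ V=t-\Pi_P\circ X.$$

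Since $P$ was arbitrary, $f_k(X)\le t$. □

**Remark A.2** For $s=n$ the construction is (1.1). For $s=0$ the variable $z$ also cancels, and it becomes (1.2).

## References

[Ali95] F. Alizadeh: Interior point methods in semidefinite programming with applications to combinatorial optimization, *SIAM J. Optimization*, 5:13-51, 1995

[BN01] A. Ben-Tal and A. Nemirovski: Lectures on Modern Convex Optimization, SIAM, 2001

[BW81] J. Borwein and H. Wolkowicz: Facial reduction for a cone-convex programming problem, *J. Austral. Math. Soc. Series A*, 30:369-380, 1981

[Col63] A. J. Coleman: Structure of fermion density matrices, *Reviews of Modern Physics*, 35:668-686, 1963

[Faw21] H. Fawzi: The set of separable states has no finite semidefinite representation except in dimension 3×2, *Communications in Mathematical Physics*, 386:1319-1335, 2021

[FS18] H. Fawzi and M. Safey El Din: A lower bound on the positive semidefinite rank of convex bodies, *SIAM J. Applied Algebra and Geometry*, 2:126-139, 2018

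[GPT13] J. Gouveia, P. A. Parrilo and R. R. Thomas: Lifts of convex sets and cone factorizations, *Mathematics of Operations Research*, 38:248-264, 2013

[OW93] M. L. Overton and R. S. Womersley: Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices, *Mathematical Programming*, 62:321-357, 1993

[Pat94] G. Pataki: On the facial structure of cone-LP's and semi-definite programs, Management Science Research Report MSRR-595, Carnegie Mellon University, 1994

[Pat98] G. Pataki: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Mathematics of Operations Research*, 23:339-358, 1998

[Sch18] C. Scheiderer: Spectrahedral shadows, *SIAM J. Applied Algebra and Geometry*, 2:26-44, 2018

[SPW15] J. Saunderson, P. A. Parrilo and A. S. Willsky: Semidefinite descriptions of the convex hull of rotation matrices, *SIAM J. Optimization*, 25:1314-1343, 2015

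[SS20] R. Sanyal and J. Saunderson: Spectral polyhedra, arXiv:2001.04361, 2020

[SSS11] R. Sanyal, F. Sottile and B. Sturmfels: Orbitopes, *Mathematika*, 57:275-314, 2011

[vdD98] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, 1998
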